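# SUPPORT PATTERNS THAT FORCE SLOW CONVERGENCE IN SPARSE NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a logarithm in the exponent, how slow the support of the factors alone can make Newton-accelerated alternating minimization for sparse Nonnegative Matrix Factorization. Our results are local, and concern exact data, saturated $\ell_0$ constraints and accurate block solves. For every large inner dimension $r$, we construct a support pattern for data of size at most $2r\times 2r$ with the following property. For **every** choice of positive values on the pattern, the factors have full rank and the Morse–Bott condition holds, yet the contraction factor $\rho$ satisfies $1-\rho\le 2^{-r^2/144+O(r)}$. Conversely, on any pattern for $n\times m$ data that admits full-rank factors, uniformly random values give $1-\rho\ge (n+m)^{-O(r^2)}$ with probability at least $0.99$. If only one factor is sparse, both bounds hold at full-rank points with an exponent of order $r$ in place of $r^2$.

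***Index Terms*—** Sparse NMF, Manifold acceleration, Morse–Bott condition, Lower bounds, Friedrichs angle

## 1. INTRODUCTION

Nonnegative Matrix Factorization (NMF) represents data as a sum of a few nonnegative parts [2]. Limiting the size of each part leads to the problem

$$
\min_{X\in\mathbb R_+^{n\times r},\,Y\in\mathbb R_+^{r\times m}} F(X,Y)=\tfrac12\|A-XY\|^2\quad\text{s.t.}\quad \|X_{:i}\|_0\le\alpha_i,\ \ \|Y_{i:}\|_0\le\beta_i,\ \ i\in[r]. \tag{1}
$$

Common NMF solvers update one factor at a time, as in alternating nonnegative least squares [3] and Proximal Alternating Linearized Minimization (PALM) [4]. Following [5], Bai, Chen and Ma [1] add to each PALM step a second-order step on the support just identified, and call the result PALM-NA. They derive local linear convergence at exact factorizations from the Morse–Bott condition [6]. Their argument assumes that the solutions form a manifold, which they verify for $r=1$. They name the placement of the zeros as the obstacle for larger $r$, and they do not estimate the rate.

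Existing work leaves open how much the zeros can affect that rate. The local rate of alternating least squares is governed by the position of two subspaces [7, 8]. Without zeros, the contraction factor at a full-rank exact factorization is $0$. Recent work computes Kurdyka–Łojasiewicz exponents for matrix factorization [9, 10], but an exponent of $1/2$ does not bound the contraction factor. Supports have been used to decide uniqueness [11, 12], and fixed-support factorization is NP-hard for adversarial data [13].

Exponential ill-conditioning is also known for specially chosen $0/1$ matrices [14] and for random triangular matrices [15]. In both cases, other values on the same support remove it. One might therefore expect every nondegenerate pattern to carry some values on which PALM-NA is fast.

This paper shows that the expectation is false. We construct a manifold on which the Morse–Bott condition holds at every point, and on which $1-\rho\le 2^{-\Omega(r^2)}$ at every point. No hypothesis on the size or conditioning of the factors is needed, so neither rescaling nor randomizing the values helps. We also prove that, for random values, no pattern admitting full-rank factors is much worse. To our knowledge, these are the first bounds of either kind for (1).

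**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $X_i$ for the $i$-th column of $X$. The letter $D$ denotes a diagonal $r\times r$ matrix with entries $D_i$. We write $a_k\asymp b_k$ if $a_k/b_k$ is bounded above and below by positive constants.

## 2. ALGORITHM AND PROPOSED CONSTRUCTIONS

A *pattern* prescribes the supports of $X$ and $Y$, with no empty column in $X$ and no empty row in $Y$. Let $T_X$ and $T_Y$ be the linear spaces of matrices that vanish off these supports. Let $\mathcal M\subset T_X\times T_Y$ be the set of pairs that are positive on them.

Throughout, $Z^*=(X^*,Y^*)\in\mathcal M$, $A=X^*Y^*$, and the budgets $\alpha_i,\beta_i$ equal the support sizes. The feasible set of (1) then coincides with $\mathcal M$ near $Z^*$. We put $\mathcal S=\{(X,Y)\in\mathcal M: XY=A\}$.

A sweep of PALM-NA takes a projected gradient step in $X$ with step size $1/(\gamma\|YY^T\|)$, where $\gamma>1$. It then applies a second-order routine, ManAcc, on the resulting support. The same is done for $Y$.

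### 2.1. Stencils

Partition $[r]$ into sets $P$ and $Q$. For an array $U\in\mathbb R^{P\times Q}$, let $\hat U$ be the $r\times r$ matrix equal to $U$ on $P\times Q$ and zero elsewhere. The direction $(X\hat U,-\hat UY)$ preserves the product $XY$. The pattern determines which of these directions are allowed. For $I\subseteq P$ and $K\subseteq Q$, we use two building blocks.

- An *$X$-stencil* $(I,K)$ is a row $a$ of $X$ with support $I\cup(Q\setminus K)$. It imposes $\sum_{p\in I}X_{ap}U_{pq}=0$ for each $q\in K$.
- A *$Y$-stencil* $(I,K)$ is a column $b$ of $Y$ with support $(P\setminus I)\cup K$. It imposes $\sum_{q\in K}U_{pq}Y_{qb}=0$ for each $p\in I$.

Together, these equations say exactly that $X\hat U\in T_X$ and $\hat UY\in T_Y$. We do not control the weights of a stencil, but all of its equations use the *same* weights.

The *anchors* of $X$ are a row with support $\{q\}$ for each $q\in Q$, and a stencil $(\{p\},K_p)$ for each $p\in P$. The anchors of $Y$ are a column with support $\{p\}$ for each $p$, and a stencil $(I_q,\{q\})$ for each $q$. Anchors form a triangular $r\times r$ submatrix with positive diagonal, so they force rank $r$.

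We declare $(p,q)$ a *zero cell*, meaning $U_{pq}=0$, by putting $q$ in $K_p$ or $p$ in $I_q$. Otherwise these sets are empty.

### 2.2. An amplifier that works for all weights

An *amplifier* of depth $h$ has nodes $c_0,\dots,c_h$, $e_1,\dots,e_h$ and $f_1,\dots,f_h$. For each $t\in[h]$ it has three stencils, on the node sets

$$\{c_{t-1},e_t\},\qquad\{c_{t-1},f_t\},\qquad\{e_t,f_t,c_t\}.$$

A *lane* is a vector $u$, indexed by the nodes, to which these stencils are applied in one of three modes.

- In mode $+$, all stencils are applied.
- In mode $e$, the stencils $\{c_{t-1},f_t\}$ are not applied, and every $u_{f_t}$ is a zero cell.
- In mode $f$, the stencils $\{c_{t-1},e_t\}$ are not applied, and every $u_{e_t}$ is a zero cell.

In each mode, $u_{c_0}$ is free and determines the lane. Each route from $c_{t-1}$ to $c_t$ changes the sign twice. Hence there are numbers $\lambda_t,\mu_t>0$, common to all lanes, such that $u_{c_h}=g\,u_{c_0}$, where the gain $g$ in the three modes is

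$$g_e=\prod_t\lambda_t,\qquad g_f=\prod_t\mu_t,\qquad g_+=\prod_t(\lambda_t+\mu_t).$$

The inequality of arithmetic and geometric means gives, for all weights,

$$g_+^2\ge 4^h\,g_e\,g_f. \tag{2}$$

### 2.3. The two patterns

**Construction 1** (two sparse factors). Let $h,l\ge1$, $r\ge36h+4l+14$ and $L=4l$.

1. Take $Q=\{0,\dots,L+1\}$. Call $0,1$ the *left terminals* and $L,L+1$ the *right terminals*.
2. Let $P$ consist of twelve copies of the node set, called *bands*, and of padding elements whose cells are all zero. Assign three bands to each terminal.
3. Give each band its own amplifier of $X$-stencils, whose lanes are columns $1,\dots,L$ of $U$. The modes repeat $(+,e,+,f)$ if the band is assigned to a left terminal, and $(e,+,f,+)$ otherwise. In columns $0$ and $L+1$, all cells of the band other than $c_0$ are zero.
4. For $0\le j\le L$, add the $Y$-stencil $(I,\{j,j+1\})$. Here $I$ consists of the twelve nodes $c_0$ if $j$ is even, and of the twelve nodes $c_h$ if $j$ is odd.
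5. For each band, add the $Y$-stencil $(\{c_0\},\{q\})$, where $q$ is its terminal. We call this stencil a *probe*.
6. Add anchors to both factors, and declare the zero cells in $X$.

This gives $n=r+36h\le2r$ and $m=r+4l+13\le 2r$. In each band, a signal runs alternately down and up the lanes and is amplified along the way.

**Construction 2** (one sparse factor). Let $h\ge2$ and $r\ge3h+21$, and let $X$ be dense with $n\ge r$ rows.

1. Let $Q$ consist of the node set, two further nodes $c_{-1},c_{h+1}$, and padding elements whose cells are all zero. The left terminals are $c_{-1},c_0$ and the right terminals are $c_h,c_{h+1}$.
2. Take $|P|=18$. The rows of $U$ are the lanes of one amplifier of $Y$-stencils. Assign three rows in mode $+$ to each left terminal. Assign three rows in mode $e$ and three in mode $f$ to each right terminal.
3. Add the $Y$-stencils $(P,\{c_{-1},c_0\})$ and $(P,\{c_h,c_{h+1}\})$.
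4. For each row $p$, add the probe $(\{p\},\{q\})$, where $q$ is its terminal.
5. Add anchors to $Y$, and declare the zero cells there.

This gives $m=r+3h+20\le2r$.

## 3. THEORETICAL RESULTS

We first identify the quantity that controls the rate, and then bound it from both sides. Proofs are in Appendix 7. At $Z=(X,Y)\in\mathcal M$, define

$$\mathcal J(\dot X,\dot Y)=\dot XY+X\dot Y\ \text{ on }T_X\times T_Y,\qquad \mathcal L_1=T_XY,\qquad\mathcal L_2=XT_Y.$$

**Definition 1** (Regular point). *A point of $\mathcal M$ is regular if both factors have rank $r$ and $\mathcal J$ has constant rank near it.*

If $Z^*$ is regular, the constant rank theorem shows that $\mathcal S$ is locally a manifold with tangent space $\ker\mathcal J$. The Hessian of $F|_{\mathcal M}$ at $Z^*$ is $\mathcal J^T\mathcal J$, so the Morse–Bott condition holds. Moreover, $A$ has nonnegative rank $r$, and the subdifferential of the constrained objective at $Z^*$ is a linear space. This is the setting of [1, Theorem 3]. Strict complementarity fails at exact factorizations with zeros, but the remark following the proof in [1] dispenses with it.

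**Definition 2** (Contraction factor). *Let $\rho=\cos^2\theta$, where $\theta$ is the Friedrichs angle between $\mathcal L_1$ and $\mathcal L_2$. Equivalently,*

$$\sqrt{1-\rho}=\min_{W\in\mathcal L_1\setminus\mathcal L_2}\frac{\operatorname{dist}(W,\mathcal L_2)}{\operatorname{dist}(W,\mathcal L_1\cap\mathcal L_2)},$$

*with $\rho=0$ if one space contains the other.*

This number lies in $[0,1)$ and is symmetric in the two spaces.

**Assumption 1** (Accurate acceleration). *ManAcc does not increase $F$. For some $\omega\in(0,1]$, near $Z^*$ it returns a point within $O(\|A-XY\|^{1+\omega})$ of the exact minimizer of the current block on its support.*

Each block problem is a strongly convex quadratic. The assumption therefore holds for a Newton step. It also holds for the trust-region routine of [1], provided the cap on inner iterations is not reached.

### 3.1. The local rate

The next statement adapts the classical theory of alternating projections [7, 8]. Let $Z^k=(X^k,Y^k)$ be the iterates and let $R^k=X^kY^k-A$. We measure the error in $Y$, modulo scaling, by

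$$\operatorname{err}(Y)=\min_D\|X^*(Y-DY^*)\|.$$

**Proposition 1.** *Let $Z^*$ be regular, and let $\rho=\rho(Z^*)$.*

*(i) Under Assumption 1, for every $\tau\in(\rho,1)$, PALM-NA started in $\mathcal M$ close enough to $Z^*$ converges to a point of $\mathcal S$, and $\|R^k\|=O(\tau^k)$.*

*Suppose in addition that $\dim\ker\mathcal J=r$ and $\rho>0$.*

*(ii) Under Assumption 1, PALM-NA satisfies $\|R^k\|\asymp\operatorname{dist}(Z^k,\mathcal S)\asymp\rho^k$ for a set of starting points that has density one at $Z^*$ in $\mathcal M$.*

*(iii) There is an open subset of $\mathcal M$, with $Z^*$ in its closure, from which every method that changes one factor at a time and never increases $F$ needs more than $1/(12\sqrt{1-\rho})$ updates to halve $\operatorname{err}(Y)$.*

Density one means that the set fills a fraction tending to $1$ of small balls around $Z^*$. Part (iii) covers PALM and PALM-NA with any monotone ManAcc.

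### 3.2. Patterns that are slow for all values

**Theorem 1.** *For the pattern of Construction 1, the following hold at every $Z^*\in\mathcal M$.*

*(i) $Z^*$ is regular, $\dim\ker\mathcal J=r$, and $\mathcal S$ consists of the rescalings $(X^*D,D^{-1}Y^*)$ with $D$ positive.*

*(ii) $1-\rho\le3\cdot16^{-hl}$.*

*For $r\ge86$, the choice $h=\lfloor(r-14)/72\rfloor$, $l=\lfloor(r-14)/8\rfloor$ gives $1-\rho\le2^{-r^2/144+O(r)}$.*

Thus PALM-NA converges linearly near every point of this manifold, but by Proposition 1(ii) it typically needs $2^{\Omega(r^2)}$ sweeps per digit in the limit. By Proposition 1(iii), every monotone alternating method needs more than $4^{hl}/21$ updates to halve the error from an open set of nearby starting points.

The main difficulty is that the values determine the metric in which $\theta$ is measured. They can make a violated equation expensive, or make an amplified signal look like a rescaling. We overcome this with four terminals and three bands per terminal. The terminals let us violate the cheapest probes, and the three bands let us separate the signal from all rescalings.

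**Theorem 2.** *For the pattern of Construction 2, conclusion (i) of Theorem 1 holds at every point of $\mathcal M$ where the dense factor has rank $r$. At each such point, $1-\rho\le3\cdot2^{-h}$. In particular, $h=\lfloor(r-21)/3\rfloor$ gives $1-\rho\le2^{-r/3+O(1)}$.*

Transposition leaves $\rho$ unchanged, so the same holds with $X$ sparse and $Y$ dense. The experiments of [1] likewise impose sparsity on $X$ only.

### 3.3. No pattern is much slower

**Theorem 3.** *Consider any pattern that admits two factors of rank $r$. Draw the nonzero entries independently from distributions on $(0,2]$ with densities at most $1$. Then $Z^*$ is almost surely regular. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$1-\rho\ge\Big(\frac{\delta}{n+m}\Big)^{30s},$$

*where $s=r^2$ in general, and $s=r$ if one factor is dense.*

For $n,m\le2r$ and fixed $\delta$, this gives $1-\rho\ge2^{-O(r^2\log r)}$ in general, and $1-\rho\ge2^{-O(r\log r)}$ with one dense factor. The exponents in Theorems 1 and 2 are therefore optimal up to a factor $O(\log r)$.

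## 4. NUMERICAL VALUES OF THE BOUNDS

Table 1 evaluates Theorems 1 and 2. Its entries are proved bounds, rounded upward, and do not come from simulations.

| $r$ | $(h,l)$ | Two sparse factors | $h$ | One sparse factor |
|---|---|---|---|---|
| 70 | (1, 5) | $2.9\times10^{-6}$ | 16 | $4.6\times10^{-5}$ |
| 100 | (1, 12) | $1.1\times10^{-14}$ | 26 | $4.5\times10^{-8}$ |
| 150 | (2, 16) | $8.9\times10^{-39}$ | 43 | $3.5\times10^{-13}$ |
| 200 | (3, 19) | $7.0\times10^{-69}$ | 59 | $5.3\times10^{-18}$ |

**Table 1.** Upper bounds on $1-\rho$, valid at every full-rank point of the pattern.

## 5. CONCLUSION

Identifying the correct support, even one on which the Morse–Bott condition holds everywhere, does not guarantee a useful rate for alternating Newton acceleration. The support alone can force $1-\rho\le2^{-\Omega(r^2)}$, and for random values this is nearly the worst case. We have not closed the logarithmic gap in the exponent. Our lower bounds use specially designed patterns, and they do not apply to methods that update both factors jointly.

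## 7. APPENDIX

### 7.1. The local rate

**Proof of Proposition 1.** Implicit constants may depend on $Z^*$. By the constant rank theorem, $\operatorname{dist}(Z,\mathcal S)\asymp\|XY-A\|$ near $Z^*$.

Consider an update of one factor that does not increase $F$, and let $R$ be the current residual. The update changes the product by at most $2\|R\|$. Since the other factor has full rank, it changes the updated factor by $O(\|R\|)$. In particular, updates taken close to $Z^*$ stay in $\mathcal M$.

Let $\Pi_1,\Pi_2,\Pi$ be the orthogonal projectors onto $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L_1+\mathcal L_2=\operatorname{im}\mathcal J$. These spaces have constant dimension near $Z^*$, so the projectors depend smoothly on $Z$. Put

$$M(Z)=(\mathrm{Id}-\Pi_2)(\mathrm{Id}-\Pi_1)\Pi.$$

The space $\mathcal L_1+\mathcal L_2$ splits orthogonally into lines and planes invariant under $\Pi_1$ and $\Pi_2$ [16]. Each line lies in $\mathcal L_1$ or $\mathcal L_2$, so $M$ vanishes on it. On each plane, the two spaces are lines meeting at a principal angle $\theta_i\in(0,\pi/2)$, and $M$ has eigenvalues $0$ and $\cos^2\theta_i$. Hence $M(Z^*)$ is diagonalizable with spectral radius $\rho$. Fix a norm $|\cdot|$ in which its operator norm is $\rho$.

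Exact minimization over $T_X$ replaces $R$ by $(\mathrm{Id}-\Pi_1)R$, and likewise for $T_Y$. Let $\bar Z^k$ be a point of $\mathcal S$ nearest to $Z^k$. Both $Z^k$ and $(X^{k+1},Y^k)$ lie within $O(\|R^k\|)$ of $\bar Z^k$. Also, $R^k$ lies within $O(\|R^k\|^2)$ of $\operatorname{im}\mathcal J(\bar Z^k)$. Assumption 1 therefore gives

$$R^{k+1}=M(\bar Z^k)R^k+O(\|R^k\|^{1+\omega}). \tag{3}$$

(i) In a small neighborhood of $Z^*$, (3) implies $|R^{k+1}|\le\tau|R^k|$. The steps are $O(\|R^k\|)$, so their total length is $O(\|R^0\|)$. By induction, a sequence started close enough remains in the neighborhood and converges to a point of $\mathcal S$.

(ii) Near $Z^*$, the $r$-dimensional manifold $\mathcal S$ is now the set of rescalings of $Z^*$. Rescaling changes neither $\mathcal L_1$ nor $\mathcal L_2$, so $M(\bar Z^k)=M(Z^*)$. Thus

$$|R^{k+1}|\le\rho|R^k|\,(1+C|R^k|^\omega).$$

By (i), the product of the factors $1+C|R^k|^\omega$ is bounded. Hence $\|R^k\|=O(\rho^k\|R^0\|)$.

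Choose $V\ne0$ with $M(Z^*)^TV=\rho V$, and note that $V\in\operatorname{im}\mathcal J$. Pair (3) with $V$, divide by $\rho^{k+1}$ and sum. Uniformly in $k$, we obtain

$$\rho^{-k}\langle V,R^k\rangle=\langle V,R^0\rangle+O(\|R^0\|^{1+\omega})=\langle\mathcal J^TV,Z^0-Z^*\rangle+O(\|Z^0-Z^*\|^{1+\omega}).$$

Here $\mathcal J^TV\neq0$. In the ball of radius $\eta$ around $Z^*$, the first term on the right is more than twice the remainder in absolute value, outside a slab of width $O(\eta^{1+\omega})$. This proves (ii).

(iii) We have $\mathcal L_1\cap\mathcal L_2=\{X^*DY^*\}$. Choose $\dot Y\in T_Y$ such that $X^*\dot Y$ is a unit vector orthogonal to this intersection, at distance $\sqrt{1-\rho}$ from $\mathcal L_1$. Choose $\dot X\in T_X$ with $\dot XY^*=-\Pi_1(X^*\dot Y)$.

At $Z^*+t(\dot X,\dot Y)$, the error is $t$ and the residual norm is $t\sqrt{1-\rho}+O(t^2)$. Hence $Z^*$ is in the closure of the open set

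$$\Omega=\{Z\in\mathcal M:\ \|XY-A\|<2\sqrt{1-\rho}\,\operatorname{err}(Y)\}.$$

Start in $\Omega$, close enough to $Z^*$. Each update has size $O(\|R^0\|)$. So during the first $\lfloor1/(12\sqrt{1-\rho})\rfloor$ updates, $X$ stays close enough to $X^*$ that $\|X^*\Delta\|\le\frac32\|X\Delta\|$ for every $\Delta$. Each of these updates changes $\operatorname{err}(Y)$ by at most

$$3\|R^0\|<6\sqrt{1-\rho}\,\operatorname{err}(Y^0).$$

Their total effect is less than $\operatorname{err}(Y^0)/2$. □

### 7.2. From stencils to angles

We drop the stars from now on. As in [11], if $X$ and $Y$ have rank $r$, then the unconstrained solutions of $\dot XY+X\dot Y=0$ are the pairs $(XE,-EY)$ with $E\in\mathbb R^{r\times r}$.

**Lemma 1.** *Suppose that $Y$ has anchors, $X$ has rank $r$, and $U=0$ is the only solution of the stencil equations. Then conclusion (i) of Theorem 1 holds, and $\mathcal L_1\cap\mathcal L_2=\{XDY\}$.*

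*Proof.* The matrices $D+\hat U$ form an algebra $\mathcal A$, which contains the inverse of each of its invertible elements. The anchor submatrix $Y_0$ is an invertible element of $\mathcal A$. If $EY\in T_Y$, then $EY_0$ vanishes wherever $Y_0$ does. Hence $EY_0\in\mathcal A$, and so $E\in\mathcal A$.

If $(XE,-EY)\in\ker\mathcal J$, it follows that $E=D+\hat U$, where $U$ solves the stencil equations. Thus $E=D$. This identifies $\ker\mathcal J$ and $\mathcal L_1\cap\mathcal L_2$. Rescalings give $\dim\ker\mathcal J\ge r$ throughout $\mathcal M$. By semicontinuity, the rank of $\mathcal J$ is therefore locally constant.

Finally, let $(X',Y')\in\mathcal S$. Since $A$ has rank $r$, we have $(X',Y')=(XG,G^{-1}Y)$ for an invertible $G$. The first paragraph gives $G^{-1}\in\mathcal A$, so $G=(\mathrm{Id}+\hat U)D$ for some $U$ and $D$. Then

$$X\hat U=X'D^{-1}-X\in T_X,\qquad \hat UY=Y-DY'\in T_Y.$$

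Hence $U=0$, and $(X',Y')$ is a rescaling. □

The next lemma removes all dependence on conditioning.

**Lemma 2.** *Assume the hypotheses of Lemma 1. Let $p_1,p_2,p_3\in P$ and $q,q',q''\in Q$ be distinct. Suppose that $Y$ has the stencils*

$$b_i=(\{p_i\},\{q\})\ \ (i=1,2,3),\qquad b'=(I',\{q'\}),\qquad b''=(I'',\{q''\}),$$

*where $I'\cup I''$ contains no $p_i$. Suppose that arrays $U^1,U^2,U^3$ satisfy the following.*

*(a) $U^i$ satisfies every stencil equation except that of $b_i$, and its row $p_j$ vanishes for $j\neq i$.*

*(b) The numbers $v_i'=U^i_{p_iq'}Y_{q'b'}$ and $v_i''=U^i_{p_iq''}Y_{q''b''}$ satisfy $v_i'v_i''<0$.*

*(c) $|U^i_{p_iq}|\,Y_{qb_i}\le\varepsilon\min(|v_i'|,|v_i''|)$.*

*Then $1-\rho\le3\varepsilon^2$.*

*Proof.* Write the component of $X_{p_i}$ orthogonal to $\operatorname{span}\{X_p:p\in P\setminus\{p_i\}\}$ as $d_i\phi_i$, with $d_i>0$ and $\|\phi_i\|=1$. Scale $U^i$ so that $d_i\min(|v_i'|,|v_i''|)=1$. For $z\in\mathbb R^3$, put

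$$U=\sum_iz_iU^i,\qquad W=X\hat UY.$$

By (a), $W\in\mathcal L_1$.

*Distance to $\mathcal L_2$.* The matrix $\hat UY$ violates the pattern of $Y$ only at the entries $(p_i,b_i)$, where it equals $z_iU^i_{p_iq}Y_{qb_i}$. Column $b_i$ of an element of $T_Y$ is unrestricted on $P\setminus\{p_i\}$. We can therefore replace $X_{p_i}$ in the offending term by its projection onto the other $P$-columns, at the cost of an error $d_i\phi_i$. By (c),

$$\operatorname{dist}(W,\mathcal L_2)^2\le\sum_i\big(z_id_iU^i_{p_iq}Y_{qb_i}\big)^2\le\varepsilon^2\|z\|^2. \tag{4}$$

*Distance to $\mathcal L_1\cap\mathcal L_2$.* Let $D$ be arbitrary, and put $\Delta=W-XDY$. Column $b'$ of $Y$ is supported in $P\cup\{q'\}$, and column $b''$ in $P\cup\{q''\}$. Therefore

$$
\begin{aligned}
\phi_i^T\Delta_{b'}&=z_id_iv_i'-D_{p_i}d_iY_{p_ib'}-D_{q'}Y_{q'b'}\,\phi_i^TX_{q'},\\
\phi_i^T\Delta_{b''}&=z_id_iv_i''-D_{p_i}d_iY_{p_ib''}-D_{q''}Y_{q''b''}\,\phi_i^TX_{q''}.
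\end{aligned}
$$

Both $Y_{p_ib'}$ and $Y_{p_ib''}$ are positive. With $t_i=Y_{p_ib''}/(Y_{p_ib'}+Y_{p_ib''})\in(0,1)$, the following combination eliminates $D_{p_i}$:

$$t_i\,\phi_i^T\Delta_{b'}-(1-t_i)\,\phi_i^T\Delta_{b''}=\chi_iz_i-D_{q'}\psi_i'-D_{q''}\psi_i''. \tag{5}$$

Here $\chi_i=d_i\big(t_iv_i'-(1-t_i)v_i''\big)$, and the vectors $\psi',\psi''\in\mathbb R^3$ depend on neither $z$ nor $D$. By (b) and the normalization, $|\chi_i|\ge1$.

Choose $z\neq0$ such that $(\chi_iz_i)_i$ is orthogonal to both $\psi'$ and $\psi''$. For each $i$, the left side of (5) is at most $\|\Delta\|$ in absolute value. Hence, for every $D$,

$$\|z\|\le\|(\chi_iz_i)_i\|\le\|(\chi_iz_i)_i-D_{q'}\psi'-D_{q''}\psi''\|\le\sqrt3\,\|\Delta\|.$$

By Lemma 1, $\operatorname{dist}(W,\mathcal L_1\cap\mathcal L_2)\ge\|z\|/\sqrt3>0$. Combining this with (4) and Definition 2 proves the claim. □

### 7.3. Patterns that are slow for all values

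In both proofs, $w_q$ denotes the largest value of $Y_{qb}$ over the probes $b$ at terminal $q$.

**Proof of Theorem 1.** Fix arbitrary positive values. Both factors have anchors, so both have rank $r$.

Let $\nu\in\mathbb R^Q$ have $\nu_0=1$ and satisfy $\nu_jY_{jb}+\nu_{j+1}Y_{j+1,b}=0$ for each stencil $b$ of step 4. Its entries are nonzero and alternate in sign. Substitute $U_{pj}=\nu_jV_{pj}$. The $X$-stencil equations keep their form, and step 4 becomes

$$V_{c_0,j}=V_{c_0,j+1}\quad(j\text{ even}),\qquad V_{c_h,j}=V_{c_h,j+1}\quad(j\text{ odd}).$$

Each equation involves only one band. Fix a band, omit its probe, and let $g_j>0$ be the gain of lane $j$. The value $V_{c_0,0}$ determines lane 1. The value at the bottom of lane 1 determines lane 2, the value at the top of lane 2 determines lane 3, and so on. Every equation is used exactly once. The solutions thus form a line, on which

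$$V_{c_0,0}=V_{c_0,1},\qquad V_{c_0,L}=V_{c_0,L+1}=\frac{g_1g_3\cdots g_{L-1}}{g_2g_4\cdots g_L}\,V_{c_0,0}.$$

By (2), the fraction is $\big(g_+^2/(g_eg_f)\big)^l\ge4^{hl}$ for a band assigned to a left terminal. For a band assigned to a right terminal, it is at most $4^{-hl}$.

A nonzero solution is nonzero at all four terminals, so restoring the probe leaves only the zero solution. Lemma 1 gives (i).

For (ii), let $q$ be a terminal minimizing $|\nu_q|w_q$, and let $q',q''$ be the two terminals on the opposite side. Let $p_1,p_2,p_3$ be the nodes $c_0$ of the three bands assigned to $q$, and let $b_i$ be their probes. Let $U^i$ be a nonzero solution on the $i$-th of these bands with its probe omitted, extended by zero. Finally, let $b',b''$ be probes attaining $w_{q'},w_{q''}$. They belong to other bands.

Condition (a) of Lemma 2 holds by construction. Condition (b) holds because $V^i_{p_iq'}=V^i_{p_iq''}\neq0$ and $\nu_{q'}\nu_{q''}<0$. For (c), the choice of $q$ gives

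$$|U^i_{p_iq}|Y_{qb_i}\le|V^i_{p_iq}|\,|\nu_q|w_q\le4^{-hl}\,|V^i_{p_iq'}|\,|\nu_{q'}|w_{q'}=4^{-hl}|v_i'|,$$

and the same holds for $q''$. Lemma 2 applies with $\varepsilon=4^{-hl}$. □

**Proof of Theorem 2.** Without its probe, each row of $U$ has a one-dimensional solution space. Put $\nu_{c_0}=\nu_{c_h}=1$. By step 3 there are negative numbers $\nu_{c_{-1}},\nu_{c_{h+1}}$, common to all rows, with the following property. A row of gain $g$ equals $\nu_qu$ at each left terminal $q$ and $\nu_qgu$ at each right terminal $q$, where $u$ is its value at $c_0$. The probes force $U=0$, so Lemma 1 applies.

Let $w_-$ and $w_+$ be the minima of $|\nu_q|w_q$ over the left and the right terminals, respectively. We apply Lemma 2 twice. Each time, $q',q''$ are the terminals opposite to $q$, and $b',b''$ attain $w_{q'},w_{q''}$. Conditions (a) and (b) hold as in the previous proof.

- Take the three rows assigned to the minimizing left terminal. Condition (c) holds with $\varepsilon_1=w_-/(g_+w_+)$.
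- Take the three rows assigned to the minimizing right terminal whose gain is $\min(g_e,g_f)$ (either mode, if the gains tie). Condition (c) holds with $\varepsilon_2=\min(g_e,g_f)\,w_+/w_-$.

By (2), $\varepsilon_1\varepsilon_2\le\sqrt{g_eg_f}/g_+\le2^{-h}$. Hence $1-\rho\le3\min(\varepsilon_1,\varepsilon_2)^2\le3\cdot2^{-h}$. □

### 7.4. Random values

We use an elementary small-ball estimate for polynomials, of the kind studied in [17].

**Lemma 3.** *Let $B$ be a nonzero matrix with at most $s$ columns. Suppose that each entry is zero or one of the random values of Theorem 3, with repetitions allowed. For $\eta\in(0,1)$, with probability at least $1-\eta$, the matrix $B$ has its generic rank and its smallest nonzero singular value is at least $(\eta/4s^2)^s$.*

*Proof.* We first show that a nonzero integer polynomial $\pi$ of degree at most $t$ in these values satisfies

$$\Pr(|\pi|<\tau^t)\le2t\tau\qquad(0<\tau\le1).$$

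We use induction on the number of variables. The claim is clear for constants. Otherwise, write $\pi=\pi_0x^j+\cdots$ as a polynomial in one variable $x$, with $\pi_0\neq0$ of degree at most $t-j$. By induction, $|\pi_0|\ge\tau^{t-j}$ except with probability $2(t-j)\tau$. Given the other variables, $x$ is at distance at least $\tau$ from all $j$ complex roots, except with probability $2j\tau$. On both events, $|\pi|\ge\tau^t$.

Now let $t\le s$ be the generic rank of $B$. Apply the claim, with $\tau=\eta/2t$, to a $t\times t$ minor that is not identically zero. The corresponding submatrix has spectral norm at most $2t$. Its smallest singular value is therefore at least

$$\tau^t/(2t)^{t-1}\ge(\eta/4t^2)^t\ge(\eta/4s^2)^s.$$

The $t$-th singular value of $B$ is at least as large. □

**Proof of Theorem 3.** Almost surely, $X$, $Y$ and $\mathcal J$ attain their maximal ranks on $\mathcal M$. Such a point is regular.

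Let $B$ map $E\in\mathbb R^{r\times r}$ to the entries of $(XE,EY)$ at the zeros of the pattern. Its matrix has the form required by Lemma 3, with $r^2$ columns. If one factor is dense, $B$ is block diagonal, with $r$ blocks of $r$ columns each.

Put $N=n+m\ge2r$. Apply Lemma 3, with $\eta=\delta/(r+2)$, to $X$, to $Y^T$, and to $B$ or its nonzero blocks. We have $\eta/4s^2\ge\delta/(12r^5)\ge\delta/N^5$. So with probability at least $1-\delta$, all nonzero singular values of $X$, $Y$ and $B$ are at least

$$\sigma=(\delta/N^5)^s.$$

Also, $\|X\|_2,\|Y\|_2\le2N$.

Let $W=\dot XY\in\mathcal L_1$ and $d=\operatorname{dist}(W,\mathcal L_2)$. Choose $\dot Y\in T_Y$ with $\|\dot XY+X\dot Y\|=d$. Consider the unconstrained map $(\dot X,\dot Y)\mapsto\dot XY+X\dot Y$. Its product with its adjoint is $\Lambda\mapsto\Lambda Y^TY+XX^T\Lambda$, whose nonzero eigenvalues are at least $\sigma^2$. Hence some $E$ satisfies

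$$\|(\dot X,\dot Y)-(XE,-EY)\|\le d/\sigma.$$

The pair $(\dot X,\dot Y)$ vanishes at the zeros of the pattern, so $\|BE\|\le d/\sigma$. There is therefore $E'\in\ker B$ with $\|E-E'\|\le d/\sigma^2$. Since $XE'Y\in\mathcal L_1\cap\mathcal L_2$,

$$\operatorname{dist}(W,\mathcal L_1\cap\mathcal L_2)\le\|(\dot X-XE')Y\|\le2N\Big(\frac d\sigma+\frac{2Nd}{\sigma^2}\Big)\le\frac{8N^2d}{\sigma^2}.$$

Definition 2 now gives

$$1-\rho\ge\frac{\sigma^4}{64N^4}\ge\Big(\frac{\delta}{N}\Big)^{30s}.\qquad\square$$
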